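\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\diam}{\mathrm{diam}}

\begin{document}

\title{Strategyproof Facility Location on Stable Data:\\ The Threshold Is $2+\sqrt3$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the problem of placing $k\ge 3$ facilities on the line for $n$ agents who may lie about their locations. In the worst case, no deterministic anonymous strategyproof mechanism has a bounded approximation ratio. Fotakis and Patsilinakos~\cite{FP} proposed assuming that the data is perturbation stable. They gave a mechanism with ratio $(n-2)/2$ for stability parameter $5$, and they showed that the impossibility persists below $\sqrt2$.

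We close this gap. The threshold is exactly $2+\sqrt3$, the constant at which Ben-David and Reyzin~\cite{BR} showed that center stability forces strict separation. Below it, no such mechanism has a bounded ratio once $n$ is large. At it, we give a polynomial time mechanism with ratio $n/4$, and we show that no amount of stability permits a ratio below $(n-k)/4$. We also lower the stability needed for a randomized $2$-approximation from $5$ to $2+\sqrt3$. Finally, we show that resilience to perturbing only the gaps between consecutive agents does not suffice for any parameter.
\end{abstract}

\section{Introduction}

Facility location is a basic problem of mechanism design without money~\cite{PT}. Agents report points on the line, a mechanism opens $k$ facilities, and each agent pays its distance to the nearest one. The designer wants to minimize the total cost, which is the $k$-median objective, without giving any agent a reason to lie. For $k\ge3$ these goals conflict badly. Fotakis and Tzamos~\cite{FT} prove that no deterministic, anonymous, strategyproof mechanism has an approximation ratio bounded by any function of $n$ and $k$.

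To get around this result, Fotakis and Patsilinakos~\cite{FP} borrow the \textbf{perturbation resilience} assumption of Bilu and Linial~\cite{BL}, under which the optimal clustering survives distortion of the distances by a factor $\alpha$. The true locations are assumed to be stable, and the mechanism may reject reports that visibly are not. For $\alpha=5$, they give a deterministic mechanism with ratio $(n-2)/2$ and a randomized one with ratio $2$. For $\alpha<\sqrt2$, they extend the impossibility. They also show that the optimal solution is strategyproof at $\alpha=2+\sqrt3$ if singleton clusters are forbidden, both in the true instance and in the reports. That restriction rules out an important lie, in which an agent claims a remote location and so forces two clusters to merge. Without it, their work places the stability needed for a deterministic mechanism somewhere between $\sqrt2$ and $5$.

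Our approach comes from Ben-David and Reyzin~\cite{BR}, who study clustering without incentives. They show that at $2+\sqrt3$ stable data becomes \textbf{strictly separated}, so that any member of a cluster can stand in for its center, and they give five points on the line for which this is tight. It turns out that strategyproofness \emph{forces} a mechanism to serve some clusters from their edges rather than their centers. Such a mechanism needs strict separation, and the five points become a manipulation when separation fails.

\subsection{Our results}

In Section~\ref{sec:lb}, we prove two lower bounds for deterministic anonymous strategyproof mechanisms. For every $\alpha$, the approximation ratio is at least $(n-k)/4$ (Theorem~\ref{thm:ratio}). For $\alpha<2+\sqrt3$ and $n\ge C_\alpha k$, no finite ratio is possible (Theorem~\ref{thm:lb}). Both bounds hold even if the true and the reported instances are resilient to arbitrary perturbations.

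In Section~\ref{sec:ub}, we match these bounds. At $\alpha=2+\sqrt3$, with singleton clusters allowed, there is a deterministic anonymous strategyproof mechanism with ratio $\max\{1,n/4\}$ (Theorem~\ref{thm:det}). For fixed $k$, this ratio is optimal up to an additive constant. At the same $\alpha$, serving each cluster from a random member is a $2$-approximation that is strategyproof for every outcome of its coins (Theorem~\ref{thm:rand}).

In Section~\ref{sec:gap}, we address a point about definitions. The definition in~\cite{FP} perturbs only the gaps between consecutive agents, and the analysis there also uses center stability, which is asserted to follow. Center stability does follow from the standard forms of resilience, but not from this one. We therefore make it an explicit hypothesis, and we read the positive results of~\cite{FP} in the same way. Without it, no value of $\alpha$ suffices (Theorem~\ref{thm:gap}).

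\subsection{Previous work}

\subsubsection{Strategyproof facility location}

For one facility, strategyproof rules are described by the generalized medians of Moulin~\cite{Moulin}. For two facilities, opening at the extreme reports gives ratio $n-2$~\cite{PT}. Lu et al.~\cite{LSWZ} prove a linear lower bound for deterministic mechanisms, and Fotakis and Tzamos~\cite{FT} show that $n-2$ is optimal. Randomized mechanisms for more facilities, with no stability assumption, have been studied recently in~\cite{AMS,Jia}.

Our lower bounds use several tools from~\cite{LSWZ,FT}: moving groups of colocated agents, examining holes in the set of outcomes that a group can obtain, and reducing well-separated instances to one facility. Our mechanisms take three ideas from~\cite{FP}: rejecting reports that fail a test, using the second most extreme agent of a cluster, and choosing random representatives. The test we use, and the rule of leaning toward the global median, are different from theirs.

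\subsubsection{Stability in clustering}

Awasthi et al.~\cite{ABS} show that perturbation resilience implies center stability, and they cluster optimally at $\alpha=3$, or at $2+\sqrt3$ when centers need not be data points. Balcan and Liang~\cite{BaL} improve the first constant to $1+\sqrt2$. Angelidakis et al.~\cite{AMM} improve it to $2$, using only metric perturbations. Separation at $2+\sqrt3$ is also used by Agarwal et al.~\cite{ACMTW} to obtain near-linear running times.

\section{Notation and preliminaries}

A \textbf{profile} $x\in\mathbb R^n$ lists the locations of $n>k$ agents, which may coincide. We write $d$ for the distance between points, and for the minimum distance between sets. For a set $S$ of agents, let
$$\phi(S)=\min_{c\in\mathbb R}\sum_{a\in S}|x_a-c|.$$
The minimizers $c$ are the \textbf{medians} of $S$. They form an interval whose endpoints are locations of agents. An \textbf{optimal clustering} is a partition into $k$ nonempty clusters that minimizes $\sum_i\phi(C_i)$, and its cost is $\OPT(x)$. Throughout, $\alpha>1$.

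\begin{definition}
A profile is \textbf{$\alpha$-perturbation resilient} if one partition is the unique optimal $k$-median clustering, with centers chosen among the agents, for every function $d'$ on pairs of agents with $d\le d'\le\alpha d$. It is \textbf{$\alpha$-gap resilient} if one partition is the unique optimal clustering whenever each gap between consecutive agents is divided by a factor in $[1,\alpha]$.
\end{definition}

\begin{definition}
A clustering is \textbf{$\alpha$-center stable} if for all distinct clusters $C,C'$, all medians $c$ of $C$ and $c'$ of $C'$, and all $a\in C$,
$$\alpha|x_a-c|<|x_a-c'|.$$
A profile is \textbf{$\alpha$-stable} if it is $\alpha$-gap resilient and its optimal clustering is $\alpha$-center stable.
\end{definition}

It is enough to check center stability for medians located at agents. That already gives the clusters disjoint convex hulls, and the worst $c$ and $c'$ are then endpoints of their intervals.

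Every $\alpha$-perturbation resilient profile is $\alpha$-stable. Indeed, a gap perturbation scaled by $\alpha$ is a permitted $d'$, and perturbation resilience implies center stability for every choice of optimal centers~\cite{ABS}. The same holds if resilience is required only for metric $d'$~\cite[Theorem 3.1]{AMM}. We prove lower bounds for the smallest of these three classes, the perturbation resilient profiles, and upper bounds for the largest, the stable profiles.

A deterministic \textbf{mechanism} $M$ maps a profile to a set of at most $k$ facilities. Agent $a$ pays $d(x_a,M(x))$. As in~\cite{FP}, the mechanism may reject by opening nothing, which costs every agent $\infty$. It is \textbf{anonymous} if its output depends only on the multiset of locations.

\begin{definition}
Let $\mathcal D$ be a class of profiles. A mechanism $M$ is \textbf{strategyproof on $\mathcal D$} if
$$d(x_a,M(x))\le d(x_a,M(x'))$$
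whenever $x\in\mathcal D$ and $x'$ differs from $x$ only in the location of $a$. It has \textbf{ratio $\rho$ on $\mathcal D$} if $\sum_a d(x_a,M(x))\le\rho\,\OPT(x)$ for all $x\in\mathcal D$.
\end{definition}

Our mechanisms satisfy this for every misreport. Our lower bounds use it only for $x'\in\mathcal D$.

\section{Lower bounds}\label{sec:lb}

Throughout this section, $k\ge3$ and ``resilient'' means $\alpha$-perturbation resilient. We fix a deterministic anonymous mechanism $M$ that is strategyproof and has finite ratio $\rho\ge1$ on resilient profiles. The number $\Lambda$ is taken sufficiently large in terms of all other parameters, including $n$ and $\rho$, and we set $\delta=1/\Lambda$.

\subsection{Moving agents among resilient profiles}

The first lemma is standard~\cite{LSWZ,FT}, except that we must stay among resilient profiles.

\begin{lemma}\label{lem:move}
Let a set $G$ of agents be located at $s$ in $x$, and let $x'$ be obtained by moving $G$ to $t$. Suppose that every way of dividing $G$ between $s$ and $t$ gives a resilient profile. Then:
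\begin{enumerate}
\item[(a)] $d(s,M(x))\le d(s,M(x'))$.
\item[(b)] If $t\in M(x)$, then $t\in M(x')$.
\item[(c)] If $f$ is a facility of $M(x)$ nearest to $s$, and $t$ lies between $s$ and $f$, then $f$ is a facility of $M(x')$ nearest to $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Move the agents one at a time. Each step is a possible lie by an agent at $s$, so it cannot reduce the distance from $s$ to the facilities. This gives (a). By symmetry $d(t,M(x'))\le d(t,M(x))$, which gives (b). For (c), assume $t\ne s$ and let $f'\in M(x')$ be nearest to $t$. The two inequalities give $|f'-s|\ge|f-s|$ and $|f'-t|\le|f-t|$, so $f'=f$.
\end{proof}

We verify resilience with the following criterion.

\begin{lemma}\label{lem:crit}
Let $S_1,\dots,S_k$ partition the agents, and let $\Phi=\sum_i\phi(S_i)$. Suppose there are nonempty \textbf{cores} $K_i\subseteq S_i$ such that
\begin{enumerate}
\item[(i)] $\sum_a\min_{c\notin K_i}|x_a-x_c|>\alpha\Phi$ for every $i$, where $a$ and $c$ range over agents, and
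\item[(ii)] $\alpha|x_a-x_c|<|x_a-x_{c'}|$ whenever $a\in S_i$, $c\in K_i$, $c'\in K_j$ and $j\neq i$.
\end{enumerate}
Then the profile is resilient, with optimal clustering $S_1,\dots,S_k$.
\end{lemma}

\begin{proof}
Under any perturbation, this partition costs at most $\alpha\Phi$. By (i), an optimal solution has a center in every core, and hence exactly one in each. By (ii), every agent strictly prefers the center in the core of its own part.
\end{proof}

Call a profile \textbf{tight} if it has a partition into $k$ parts, of cost $\Phi$, in which any two parts are at distance more than $2\alpha\rho\Phi$. Since $\diam(S_i)\le\Phi$, taking $K_i=S_i$ shows that tight profiles are resilient. Every agent has a facility within distance $\rho\Phi$, and no facility is that close to two parts. Thus each of the $k$ facilities serves exactly one whole part.

\subsection{The approximation ratio}

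Let $m=n-k+1$. Place $k-1$ agents at the \textbf{remote positions} $2\Lambda,4\Lambda,\dots,2(k-1)\Lambda$. When the other $m$ agents lie in $[0,1]$, the profile is tight and they share one facility. The next lemma is a local form of Moulin's characterization~\cite{Moulin}, and it is proved in Appendix~\ref{app:order}.

\begin{lemma}\label{lem:order}
There are $j\in\{1,\dots,m\}$ and $\theta\in(0,1]$ such that, whenever the $m$ agents lie in $[0,\theta]$, their facility is at the $j$th largest of their locations.
\end{lemma}

Affine changes of coordinates, including reflections, preserve our assumptions on $M$. From now on, we may therefore assume that $j\le(m+1)/2$, that the conclusion of Lemma~\ref{lem:order} holds on the window $[-\Lambda^k,\Lambda^k]$, and that the remote positions are at distance at least $\Lambda^{k+1}$ from this window and from each other.

\begin{theorem}\label{thm:ratio}
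For every $\alpha>1$ and $n>k\ge3$, a deterministic anonymous mechanism that is strategyproof on $\alpha$-perturbation resilient profiles has ratio at least $(n-k)/4$ on them.
\end{theorem}

\begin{proof}
Fill the remote positions, and put $m-j$ agents at $0$, one at $1$, and $j-1$ at $\Lambda$. The agents in the window are served from $1$. If $j=1$, the cost is at least $m-1=n-k$, while $\OPT\le1$.

If $j\ge2$, move one remote agent to $1$. The new profile is tight, with the agents at $0$ and $1$ forming one part and those at $\Lambda$ another. By Lemma~\ref{lem:move}(b), it still has a facility at $1$. The agents at $0$ pay $m-j\ge(n-k)/2$ in total, while $\OPT\le2$.
\end{proof}

\subsection{The stability threshold}\label{sec:threshold}

\begin{theorem}\label{thm:lb}
For every $\alpha<2+\sqrt3$ there is a constant $C_\alpha$ with the following property. If $k\ge3$ and $n\ge C_\alpha k$, then no deterministic anonymous mechanism is strategyproof and has a finite ratio on $\alpha$-perturbation resilient profiles.
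\end{theorem}

Fix $\beta$ with $\alpha<\beta<2+\sqrt3$, and set
$$q=\frac1{\beta+1},\qquad p=\frac{\beta}{\beta+1},\qquad p'=\frac\beta{\beta-1}.$$
The points $0<q<p<1<p'$ form the extremal configuration of Ben-David and Reyzin~\cite{BR}, with centers $0$ and $1$.\footnote{At $\beta=2+\sqrt3$ this is an affine image of their example, with its second center read as $3+2\sqrt3$.} The point $q$ is $\beta$ times closer to $0$ than to $1$, and $p$ and $p'$ are $\beta$ times closer to $1$ than to $0$. Since $\beta^2-4\beta+1<0$, strict separation fails:
\begin{equation}\label{eq:fail}
p-q<p'-p.
\end{equation}
We will show that agents at $p$ gain by reporting $q$. The approximation guarantee says little about these profiles directly, because $\rho$ may be huge. So we first constrain $M$ on tight profiles, and then carry the constraint over by moving agents.

Some agents, the \textbf{anchors}, stay fixed at the $k-1$ sites
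$$\sigma\Lambda^2,\qquad \sigma(\Lambda^2+\delta),\qquad\text{and}\qquad \sigma\Lambda^i\quad(3\le i\le k-1).$$
If $j\ge k$, we take $\sigma=1$ and use $j-1$ anchors, with at least one per site. If $j<k$, we take $\sigma=-1$ and use one anchor per site. We call the first two sites \textbf{twins}. They form one cluster or two, according to how many facilities the other agents need. Those other agents, at least $n/2$ in number, are \textbf{mobile}.

The next lemma says that a facility cannot lie just to the left of $2k$ mobile agents.

\begin{lemma}\label{lem:key}
Let $u\in[-\Lambda,\Lambda]$ and $0<\epsilon\le\delta^2$. Let $J\subseteq[-\Lambda,\Lambda]$ be an interval of length at most $2\delta$ with $d(u,J)\ge q/2$. If at least $2k$ mobile agents are at $u+\epsilon$, and all other mobile agents are at $u$ or in $J$, then $M$ opens no facility at $u$.
\end{lemma}

\begin{proof}
All such profiles are tight. If $J$ is occupied, the parts are $\{u,u+\epsilon\}$, $J$, the twins together, and the other $k-3$ sites. The cost is $O(n\delta)$, and the parts are at distance at least $q/4$. If $J$ is unoccupied, the parts are $\{u,u+\epsilon\}$ and the $k-1$ sites. The cost is at most $n\delta^2$, and the parts are at distance at least $\delta$.

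Suppose there is a facility at $u$. Leave exactly $2k$ agents at $u+\epsilon$, and move the other mobile agents to $u$ one at a time. By Lemma~\ref{lem:move}(b), the resulting profile $x^0$ has a facility at $u$. It also has $k-1$ facilities near the sites. We reach a contradiction by showing that $u+\epsilon\in M(x^0)$.

For $i\le k-1$, obtain $x^i$ from $x^0$ by moving $i$ agents from $u+\epsilon$ to the first $i$ remote positions. The gaps between occupied points of $x^i$ are $\epsilon$, $\delta$, then $k-2$ gaps within a factor $2$ of $\Lambda^2,\dots,\Lambda^{k-1}$, and $i$ gaps of length at least $\Lambda^{k+1}$. Cut the $k-1$ largest gaps, which include these last $i$. Every uncut gap is at most $4/\Lambda$ times every cut gap, so $x^i$ is tight.

In $x^{k-1}$, all remote positions are filled and $k+1$ agents remain at $u+\epsilon$. By the choice of anchors, the $j$th largest location in the window is $u+\epsilon$, so there is a facility there. Now return the remote agents to $u+\epsilon$ one at a time. By Lemma~\ref{lem:move}(b), this facility persists.
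\end{proof}

Divide the mobile agents into two \textbf{light} groups $A$ and $A'$, of $2k$ agents each, and two \textbf{heavy} groups $L$ and $R$, with $h=|L|\le|R|\le h+1$. By choosing $C_\alpha$, we can make $h/k$ exceed any given constant.

Let $-\Lambda/2\le s\le0$ and $q\le t\le p'$, and put $D=t-s$. A profile is \textbf{regular with base $(s,t)$} if every agent of $L$ is within $\delta$ of $s$, every agent of $R$ is within $\delta$ of $t$, and every light agent is within $\delta$ of one of the two \textbf{zones}
$$[s,\ s+qD]\qquad\text{and}\qquad[t-qD,\ t+(p'-1)D].$$
For $s=0$, the right zone is $[pt,p't]$. It grows as $s$ decreases. The following lemma is checked in Appendix~\ref{app:regular}.

\begin{lemma}\label{lem:regular}
Suppose $h/k$ is sufficiently large in terms of $\alpha$ and $\beta$.
\begin{enumerate}
\item[(a)] Every regular profile is resilient and has at most two facilities in $[-\Lambda^2/2,\Lambda^2/2]$.
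\item[(b)] Every profile with $R$ at $1$ and all other mobile agents in $[0,q]$ is resilient.
\end{enumerate}
\end{lemma}

Fix all agents outside a group $G$. We say that $G$ is \textbf{served at $z$} if $M$ opens a facility at $z$ when all of $G$ is at $z$.

\begin{lemma}\label{lem:hole}
Suppose that dividing $G$ in any way between two points of $[z_0,z_1]$ at distance at most $\delta$ gives a resilient profile. Suppose also that $G$ is served at some point of this interval, but not at $z_1$. Then there are $u,u+\epsilon\in[z_0,z_1]$, with $0<\epsilon\le\delta^2$, such that $M$ opens a facility at $u$ when $G$ is at $u+\epsilon$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:move}(a), the cost of a member of $G$ is a $1$-Lipschitz function of the location of $G$. Let $u<z_1$ be its largest zero, and let $\epsilon=\min\{\delta^2,(z_1-u)/2\}$. When $G$ is at $u+\epsilon$, there is a facility $f\in[u,u+2\epsilon]$. By Lemma~\ref{lem:move}(b), $G$ is served at $f$. Hence $f=u$.
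\end{proof}

\begin{lemma}\label{lem:zero}
Consider a regular profile with base $(0,t)$ in which $L$ is at $0$, and each light agent is either at $0$ or within $\delta$ of the right zone. Then $M$ opens a facility at $0$.
\end{lemma}

\begin{proof}
Let $G$ consist of the agents at $0$, and let it range over $[-\Lambda/2,0]$. Dividing $G$ between a point $s$ and a point within $\delta$ of $s$ gives a regular profile with base $(s,t)$. When $G$ is at $-\Lambda/4$, the optimal cost is bounded independently of $\Lambda$, so a nearest facility $f$ to $G$ lies in $[-\Lambda/2,0]$. Move $G$ to $f$ in steps of length at most $\delta$. By Lemma~\ref{lem:move}(c), $G$ is served at $f$.

If $G$ is not served at $0$, then Lemma~\ref{lem:hole} gives a profile with $G$ at $u+\epsilon$ and a facility at $u$. Move the light agents outside $G$ to $u$, one at a time. These profiles are regular with base $(u+\epsilon,t)$, so the facility at $u$ persists. This contradicts Lemma~\ref{lem:key} with $J=[t-\delta,t+\delta]$.
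\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Put $L$ at $0$, $R$ at $1$, and $A'$ at $p'$. Let $x$ be the profile with $A$ at $p$, and let $x'$ be the profile with $A$ at $q$.

We first show that $q\in M(x')$. Every placement of $A$ in $[0,q]$ is regular with base $(0,1)$, and $A$ is served at $0$ by Lemma~\ref{lem:zero}. If it is not served at $q$, then Lemma~\ref{lem:hole} gives a profile with $A$ at $u+\epsilon$ and a facility at $u$, both in $[0,q]$. Move the agents of $A'$ to $u$ one at a time, which keeps the profile regular. Then do the same with $L$, which keeps it resilient by Lemma~\ref{lem:regular}(b). The facility at $u$ persists, contradicting Lemma~\ref{lem:key} with $J=\{1\}$.

Every division of $A$ between $p$ and $q$ is regular. By Lemma~\ref{lem:move}(a), $M(x)$ therefore has a facility $f$ with $|f-p|\le p-q$. By~\eqref{eq:fail},
$$q\le f\le 2p-q<p'.$$

We now contract $A\cup R\cup A'$ toward $f$. At time $\tau\in(0,1]$, the agent that started at $z$ is at $(1-\tau)f+\tau z$. Thus $R$ is at $t_\tau=(1-\tau)f+\tau\in[q,p']$, and all three groups lie in $[pt_\tau,p't_\tau]$. Decrease $\tau$ from $1$ in steps so small that no agent moves more than $\delta$, and carry out each step one agent at a time.

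Every profile along the way satisfies the hypothesis of Lemma~\ref{lem:zero}, and so has a facility at $0$. If it also has one at $f$, then by Lemma~\ref{lem:regular}(a) there is no other facility nearby. Every moving agent is closer to $f$ than to $0$, since it lies between $f$ and a starting point $z\ge p>f/2$. By Lemma~\ref{lem:move}(c) and induction, the facility at $f$ persists throughout.

Stop at some $\tau>0$ for which all moving agents are within $\delta^2$ of $f$. The group $A'$ is now at $f+\epsilon$, where $\epsilon=\tau(p'-f)>0$. Move the agents of $A\cup R$ to $f$, one at a time. These profiles are regular with base $(0,f)$, so the facility at $f$ remains. This contradicts Lemma~\ref{lem:key} with $u=f$ and $J=\{0\}$.
\end{proof}

\section{Mechanisms from strict separation}\label{sec:ub}

In this section $k\ge2$ and $\alpha=2+\sqrt3$. Profiles that are stable for a larger parameter are also $\alpha$-stable, so the results apply to them too.

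\subsection{Strict separation}

We need the separation theorem of~\cite{BR} in a form that can compare points from two different profiles. For $c\ne c'$, let $Z(c,c')=\{z:\alpha|z-c|<|z-c'|\}$.

\begin{lemma}[cf.~\cite{BR}]\label{lem:sep}
If $z,z'\in Z(c,c')$ and $y\in Z(c',c)$, then $|z-z'|<|c-c'|/\sqrt3<|z-y|$.
\end{lemma}

\begin{proof}
By symmetry, assume $D=c'-c>0$. Then
\begin{equation}\label{eq:zone}
Z(c,c')=\Big(c-\frac D{\alpha-1},\ c+\frac D{\alpha+1}\Big).
\end{equation}
This open interval has length $2\alpha D/(\alpha^2-1)$, and its distance from $Z(c',c)$ is $(\alpha-1)D/(\alpha+1)$. Both equal $D/\sqrt3$.
\end{proof}

In particular, an $\alpha$-center stable clustering is \textbf{strictly separated}: each agent is strictly closer to every member of its cluster than to any other agent.

\subsection{Testing the reports}

Our test also compares the price of merging two clusters with the gain from splitting a third. For sets of agents $U$ and $V$, let
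$$w(U,V)=\min\{|U|,|V|\}\cdot d(U,V).$$
Let $g(S)$ be the largest value of $\phi(S)-\phi(S_1)-\phi(S_2)$ over partitions of $S$ into a nonempty left part and a nonempty right part. For a singleton, let $g(S)=0$.

\begin{lemma}\label{lem:gain}
We have $g(S)\ge\diam(S)/2$. Moreover, let $U,V\subseteq S$ be nonempty, with $U$ strictly to the left of $V$. If no agent of $S$ lies strictly between them, then $g(S)\ge w(U,V)$. If at most one does, then $g(S)\ge w(U,V)/2$.
\end{lemma}

\begin{proof}
Splitting off the agent farthest from a median saves at least $\diam(S)/2$. Next, $\phi(S)$ is the sum, over the gaps of $S$, of the length of the gap times the number of agents on its smaller side. Cutting at a gap removes its term and increases no other term. Cut at the longest gap between $U$ and $V$.
\end{proof}

Given a profile, we sort it and compute an optimal clustering by the usual dynamic program, with fixed tie-breaking. The profile is \textbf{admissible} if this clustering is $\alpha$-center stable and
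\begin{equation}\label{eq:test}
w(P,Q)>2g(S)\quad\text{for all adjacent clusters $P,Q$ and every cluster $S\notin\{P,Q\}$.}
\end{equation}
This test is anonymous and takes polynomial time. Both of our mechanisms reject exactly the profiles that fail it.

\begin{lemma}\label{lem:adm}
Every $\alpha$-stable profile is admissible.
\end{lemma}

\begin{proof}
We must check~\eqref{eq:test}, and we may assume $|S|\ge2$. Let $D$ be the distance between a median of $P$ and a median of $Q$. Let $\Gamma=\phi(P\cup Q)-\phi(P)-\phi(Q)$. Serving the smaller cluster from the median of the larger one, and using Lemma~\ref{lem:sep}, gives
$$\Gamma\le\min\{|P|,|Q|\}\,D<\sqrt3\,w(P,Q).$$
Divide all gaps inside $P\cup Q$ by $\alpha$. Merging $P$ with $Q$ and splitting $S$ now changes the cost by $\Gamma/\alpha-g(S)$, which is positive by gap resilience. Hence $w(P,Q)>\alpha g(S)/\sqrt3\ge2g(S)$.
\end{proof}

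The next lemma is the main step. A lie that passes the test cannot split the liar's cluster, and it can take the liar out of that cluster only by moving it far away.

\begin{lemma}\label{lem:dev}
Let $x$ and $x'$ be admissible profiles that differ only in that agent $a$ is at $y$ in $x'$. Let $C$ be the cluster of $a$ in $x$. Suppose that $B=C\setminus\{a\}$ is nonempty, and let $r=\max_{b\in B}|x_a-x_b|$. Then one of the following holds.
\begin{enumerate}
\item[(1)] The two profiles have the same clusters, as sets of agents.
\item[(2)] In $x'$, the set $B$ lies within one cluster, which does not contain $a$, and $|x_a-y|>r$.
\end{enumerate}
\end{lemma}

\begin{proof}
Define the \textbf{blocks} of either profile to be the nonempty sets $S\setminus\{a\}$, where $S$ is a cluster. Then $x$ has $k$ blocks, and $x'$ has $k$ or $k-1$.

A block of $x$ and a block of $x'$ are either disjoint or nested. Otherwise there are agents $b$ in both, $b_1$ only in the first, and $b_2$ only in the second. Strict separation in the two profiles would give $|x_b-x_{b_1}|<|x_b-x_{b_2}|<|x_b-x_{b_1}|$.

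\emph{No block of $x$ is split.} In either profile, let $P,Q$ be adjacent blocks, and let $S$ be the cluster of a third block. Let $U,V\subseteq S\setminus\{a\}$ be nonempty, with $U$ strictly to the left of $V$ and no agent other than $a$ strictly between them. We claim that
\begin{equation}\label{eq:inout}
w(U,V)<w(P,Q).
\end{equation}
If $a\in S$, then $P$ and $Q$ are adjacent clusters, and $w(U,V)\le2g(S)<w(P,Q)$ by Lemma~\ref{lem:gain} and~\eqref{eq:test}. If $a\notin S$, let $P^*$ be the cluster containing $P$, and let $Q^*$ be the next cluster in the direction of $Q$. Then $Q^*$ either contains $Q$ or equals $\{a\}$. In both cases $w(P^*,Q^*)\le2w(P,Q)$, since adding $a$ at most doubles a size and does not increase the distance. So $w(U,V)\le g(S)<w(P^*,Q^*)/2\le w(P,Q)$, which proves~\eqref{eq:inout}.

Now suppose that a block of $x$ contains two adjacent blocks $U,V$ of $x'$. Since $x'$ has no more blocks than $x$, some block of $x'$ contains two adjacent blocks $P,Q$ of $x$. Applying~\eqref{eq:inout} in $x$ gives $w(U,V)<w(P,Q)$. Applying it in $x'$ gives $w(P,Q)<w(U,V)$, a contradiction.

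Thus either the blocks of the two profiles agree, or $\{a\}$ is a cluster of $x'$ and exactly two adjacent blocks of $x$ have merged.

\emph{Case 1: the blocks agree.} If $a$ stays with $B$, we have (1). Otherwise $a$ joins another cluster $P$ of $x$. Two nonempty sets on the line that differ by one element have a common median, namely the median of the one of odd size. Let $c$ be a common median of $B$ and of $C$ in $x$. Let $c'$ be a common median of $P$ and of $P\cup\{a\}$ in $x'$. Center stability in $x$ puts all of $C$ in $Z(c,c')$, and center stability in $x'$ puts $y$ in $Z(c',c)$. Lemma~\ref{lem:sep} gives $|x_a-y|>r$, so (2) holds.

In the remaining cases $\{a\}$ is a cluster of $x'$, and we suppose for contradiction that $|x_a-y|\le r$. The interval $[x_a-r,x_a+r]$ then contains $y$ and $B$. By strict separation, it contains no agent outside $C$.

\emph{Case 2: two blocks $P,Q\ne B$ merge.} Here $\{a\}$ and $B$ are adjacent clusters of $x'$. Using~\eqref{eq:test} first in $x'$ and then in $x$, together with Lemma~\ref{lem:gain}, we get the contradiction
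$$2r\ge d(y,B)>2g(P\cup Q)\ge2w(P,Q)>4g(C)\ge2\diam(C)\ge2r.$$

\emph{Case 3: $B$ merges with a block $Q$.} By symmetry, let $Q$ lie to the right of $B$. Let $z$ be the leftmost location in $B$. The point $y$ is to the left of $Q$ and outside the convex hull of $B\cup Q$, so $y<z$. Let $c\ge z$ be a common median of $B$ and $C$, let $c'$ be a median of $Q$, and put $D=c'-c$. Strict separation in $x'$ gives $z-y>\diam(B\cup Q)\ge D$. By~\eqref{eq:zone}, we have $z-x_a\le c-x_a<D/(\alpha-1)$. Since $\frac2{\alpha-1}+\frac1{\alpha+1}<1$,
$$x_a-y>D-\frac D{\alpha-1}>\frac D{\alpha-1}+\frac D{\alpha+1}>\diam(C)\ge r,$$
which is again a contradiction.
\end{proof}

\subsection{The deterministic mechanism}

Let $\mu$ be the $\lceil n/2\rceil$th smallest of all the reports. For a cluster $C$ with sorted locations $z_1\le\dots\le z_s$, define
$$I(C)=\begin{cases}[z_2,z_{s-1}]&\text{if }s\ge3,\\ [z_1,z_s]&\text{if }s\le2.\end{cases}$$
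On an admissible profile, the \textbf{trimmed median mechanism} opens, for each cluster $C$, a facility at the point of $I(C)$ closest to $\mu$. This is always the location of a member of $C$, because $\mu$ is a report and the clusters have disjoint convex hulls.

\begin{theorem}\label{thm:det}
The trimmed median mechanism is deterministic and anonymous, and it runs in polynomial time. On $(2+\sqrt3)$-stable profiles, it is strategyproof and has ratio $\max\{1,n/4\}$.
\end{theorem}

\begin{proof}
The true profile $x$ is admissible by Lemma~\ref{lem:adm}. A rejected lie does not help, so suppose that agent $a$ lies and produces an admissible $x'$. Let $f$ be the facility of its cluster $C$ in $x$. If $x_a=f$, there is nothing to gain. We treat $x_a<f$. The other case is symmetric, as the argument uses only that $\mu$ is an order statistic.

In the notation of Lemma~\ref{lem:dev}, the truthful cost of $a$ is at most $f-x_a\le r$. Every agent outside $C$ is farther than $r$ from $x_a$, so facilities at those agents do not help.

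Suppose (1) holds. The facility of $C$ is the median of three order statistics: $\mu$ and the two endpoints of $I(C)$. Two of them are at least $f$, and an agent below $f$ cannot bring them below $f$. So the new facility of $C$ is at least $f$.

Suppose (2) holds, and let $B^*$ be the cluster of $x'$ containing $B$. A facility at $y$ does not help. So $a$ can gain only if the facility of $B^*$ is at a member of $B$ below $f$. If such a member exists, then $C$ has two agents below $f$, so $|C|\ge3$ and $f$ is not the left endpoint of $I(C)$. It follows that $\mu\ge f$ and that two members of $B$ are at or above $f$. In $x'$, both $\mu$ and the right endpoint of $I(B^*)$ are therefore at least $f$, and so is the facility of $B^*$.

For the ratio, we charge each agent to the facility of its own cluster and compare costs gap by gap. Consider a gap of positive length in a cluster of size $s$, with $i$ members on the side away from the facility. The mechanism pays for this gap $i$ times, and the optimum pays $\min\{i,s-i\}$ times. If $i=1$, these are equal. If $i\ge2$, then $s\ge3$, and trimming ensures that $s-i\ge2$. In that case $I(C)$ contains the gap, so $\mu$ is on the same side of it as the facility, and $i\le n/2$. The quotient is thus at most $\max\{1,n/4\}$.
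\end{proof}

Together with Theorem~\ref{thm:lb}, this determines the threshold.

\begin{corollary}
Fix $k\ge3$. Deterministic anonymous strategyproof mechanisms with finite ratio on $\alpha$-stable profiles exist for every $n$ if and only if $\alpha\ge2+\sqrt3$. The same holds for $\alpha$-perturbation resilient profiles, under either arbitrary or metric perturbations.
\end{corollary}

\subsection{The randomized mechanism}

Draw a uniformly random order of the agents, independently of the reports. On an admissible profile, open a facility at the first member of each cluster. This is the random rule of~\cite{FP}, combined with our test.

\begin{theorem}\label{thm:rand}
On $(2+\sqrt3)$-stable profiles, this mechanism is strategyproof for every fixed order, and its expected cost is at most $2\,\OPT$.
\end{theorem}

\begin{proof}
If $a$ is first in its cluster $C$, it pays nothing. Otherwise let $b$ be first, and apply Lemma~\ref{lem:dev} to an admissible lie by $a$. In case (1), no facility moves. In case (2), every facility is at $x_b$, at $y$, or at an agent outside $C$. The first of these was already open, and the others are farther than $r\ge|x_a-x_b|$ from $x_a$. Finally, the expected cost of a cluster $C$ is at most $\frac1{|C|}\sum_{a,b\in C}|x_a-x_b|$, which is at most $2\phi(C)$ by the triangle inequality.
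\end{proof}

\section{Gap resilience}\label{sec:gap}

Section 3 of the arXiv version of~\cite{FP} asserts that $\alpha$-gap resilience implies $\alpha$-center stability. To see that it does not, let $k=2$, and place one agent at $-2$, $N$ agents at $0$, and $N$ agents at $1$, where $N>2\alpha$. After any gap perturbation, centers at the two large groups cost at most $2$. Centers at agents that miss one of these groups cost at least $N/\alpha>2$. So the profile is $\alpha$-gap resilient. However, the agent at $-2$ violates center stability for $\alpha\ge3/2$, and its cluster is wider than the gap between the clusters.

No other deterministic anonymous mechanism can avoid this difficulty.

\begin{theorem}\label{thm:gap}
For every $\alpha>1$ there is a constant $C'_\alpha$ such that, if $k\ge3$ and $n\ge C'_\alpha k$, no deterministic anonymous mechanism is strategyproof and has a finite ratio on all $\alpha$-gap resilient profiles.
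\end{theorem}

\begin{proof}
Repeat Section~\ref{sec:lb} with ``resilient'' meaning $\alpha$-gap resilient. Choose any $\beta>\max\{\alpha,2\}$, define $p$ and $q$ as before, and set $p'=2$. Inequality~\eqref{eq:fail} holds because $p<1$. Perturbation resilience implies gap resilience, so Lemma~\ref{lem:crit} still applies.

The only other use of the formula for $p'$ is in Appendix~\ref{app:regular}. There it verifies condition (ii) between the two mobile parts, for agents near the right zone. That calculation still covers agents within $\delta$ of $[t-qD,\ t+D/(\beta-1)]$. If we also require $\eta\le1/(2(\beta-1))$ there, then every remaining agent of the right part lies to the right of both mobile cores. Gap perturbations preserve the order of locations, so such an agent strictly prefers any center in the right core to any center in the left core. This preference is all that the proof of Lemma~\ref{lem:crit} needs from (ii). Hence Lemma~\ref{lem:regular} holds, and the rest of the proof is unchanged.
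\end{proof}

\section{Discussion}

Ben-David and Reyzin~\cite{BR} view $2+\sqrt3$ as the point at which a stability assumption makes clustering nearly trivial. Our results show that deterministic anonymous mechanisms need all of that strength, and that further stability improves their ratio by at most an additive $k/4$.

Our lower bounds rely on anonymity, and we do not know whether non-anonymous mechanisms can work below $2+\sqrt3$. Theorem~\ref{thm:lb} also needs $n$ to be a large multiple of $k$, so it does not settle the threshold for each small $n$. It would be interesting to find the threshold in general metric spaces, where two sets that differ by one point need not share a median.

\appendix

\section{A single facility follows an order statistic}\label{app:order}

\begin{proof}[Proof of Lemma~\ref{lem:order}]
All profiles in this proof are tight, so Lemma~\ref{lem:move} applies to every move. The facility of the $m$ agents lies in their convex hull. Otherwise, move all of them to the end of the hull nearest the facility. By Lemma~\ref{lem:move}(c) they still pay a positive cost, although $\OPT=0$.

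For $0\le s\le t\le1$, let $F_i(s,t)$ be the facility when $m-i$ agents are at $s$ and $i$ are at $t$. We have $F_0(0,1)=0$ and $F_m(0,1)=1$. Let $j$ be the least index with $F_j(0,1)>0$, and let $\theta=F_j(0,1)$.

The cost $t-F_j(0,t)$ of an agent at $t$ is continuous in $t$, by Lemma~\ref{lem:move}(a). So $F_j(0,\cdot)$ takes every value in $[0,\theta]$. In the same way, $F_{j-1}(\cdot,1)$ is continuous and takes every value in $[0,1]$. By Lemma~\ref{lem:move}(b),
\begin{equation}\label{eq:two}
F_j(0,z)=z=F_{j-1}(z,1)\qquad\text{for all }z\in[0,\theta].
\end{equation}

Now put $m-j$ agents at $0$, one at $z\in[0,\theta]$, and $j-1$ at $1$. If the facility is below $z$, move the agents at $1$ to $z$. If it is above $z$, move the agents at $0$ to $z$. In either case, Lemma~\ref{lem:move}(c) keeps the facility in place, contradicting~\eqref{eq:two}. So the facility is at $z$. By the same lemma, it stays there when the agents at $0$ move anywhere in $[0,z]$ and those at $1$ move anywhere in $[z,1]$. By anonymity, this covers every profile whose $j$th largest location is $z$.
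\end{proof}

\section{Resilience of the profiles in the lower bound}\label{app:regular}

\begin{proof}[Proof of Lemma~\ref{lem:regular}]
We apply Lemma~\ref{lem:crit}. The anchors form $k-2$ parts, with the twins together, and each of these parts is its own core. The mobile agents form two parts, described below. In both cases $\Phi=O(\Lambda)$, while each anchor part is at distance at least $\Lambda^2/2$ from all other agents. Thus (i) holds for anchor parts, and (ii) holds whenever either of the parts involved is an anchor part. Also, each anchor part has its own facility within distance $\rho\Phi=O(\Lambda)$, which leaves at most two facilities in $[-\Lambda^2/2,\Lambda^2/2]$. It remains to treat the mobile parts.

(a) The left part consists of $L$ and the light agents near the left zone, and the right part consists of the other mobile agents. Each of the $4k$ light agents is within $p'D+\delta$ of its part's base point, $s$ or $t$. Since $D\ge q$,
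$$\Phi\le4kp'D+n\delta\le5kp'D.$$
Fix $\eta>0$, depending only on $\alpha$ and $\beta$, such that
$$2(\alpha+1)\eta<(1-\alpha/\beta)p.$$
We may assume $\delta\le\eta D/2$. The core of each part consists of its members within $\eta D$ of its base point.

Every member of a heavy group is at distance at least $\eta D/2$ from all agents outside its core. So the sum in (i) is at least $h\eta D/2$, which exceeds $\alpha\Phi$ once $h>10\alpha kp'/\eta$.

For (ii), take a mobile agent and a point $z$ of its zone within $\delta$ of it. Let $\ell\ge pD$ be the distance from $z$ to the other base point. By the definitions of $q$, $p$ and $p'$, the distance from $z$ to its own base point is at most $\ell/\beta$. The agent is therefore within $\ell/\beta+2\eta D$ of every member of its own core, and at least $\ell-2\eta D$ from every member of the other core. By the choice of $\eta$,
$$\alpha(\ell/\beta+2\eta D)<\ell-2\eta D.$$

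(b) The parts are $R$ and the remaining mobile agents, and each is its own core. If $h\ge4k$, the second part has at most $2h$ agents in an interval of length $q$, so $\Phi\le hq+n\delta$. Both parts have at least $h$ agents, and they are at distance at least $1-q=\beta q$. The sums in (i) are thus at least $\beta hq>\alpha\Phi$, and (ii) follows from $\alpha q<\beta q$.
\end{proof}

\end{document}
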